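\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Disc}{\operatorname{Disc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spt}{\operatorname{spt}}

\title[Limit solutions with an ordinary control in every field]{Limit solutions of impulsive systems with an ordinary control in every vector field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study impulsive systems $\dot x=g_0(x,u,v)+\sum_i g_i(x,u,v)\dot u_i$ whose fields are locally Lipschitz in $(x,u)$ and grow at most linearly. The controls range over compact sets, and the range of $u$ satisfies a condition weaker than the Whitney property. Motta and Sartori identified graph completion solutions with the pointwise limits of regular trajectories whose inputs $u_k$ have equibounded variation and whose ordinary controls $v_k$ converge in $L^1$, both in time and in arc-length. We drop the arc-length requirement and characterize all the limits, also when the measurable control $v$ is kept fixed, as in the original definition of Aronna and Rampazzo. The limits are the solutions of a relaxed space-time system, and also the maps on which an explicit functional is finite. Such a limit is a graph completion solution if and only if the non-atomic part of its derivative satisfies the equation: no relaxation is needed at the jumps. We deduce necessary and sufficient conditions, on the fields or on $v$, for the different notions to agree. Finally, with no bound on the variation, we show that for a residual set of controls $v$ every extended limit solution equals a limit solution outside a null and meagre set of times.
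\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the Cauchy problem
\begin{equation}\label{E}
\dot x(t)=g_0(x(t),u(t),v(t))+\sum_{i=1}^m g_i(x(t),u(t),v(t))\,\dot u_i(t),\qquad t\in[0,T],
\end{equation}
\begin{equation}\label{IC}
(x,u)(0)=(\bar x_0,\bar u_0),
\end{equation}
with state $x\in\R^n$ and controls $u,v$ in compact sets $U,V$. When $u$ is not absolutely continuous there are two main ways to give it a meaning. One can bridge the jumps of $u$ and solve an equation along the completed graph, which leads to \emph{graph completion solutions} \cite{BR,MR}. Or one can take limits of the trajectories of absolutely continuous inputs $u_k$. This leads to the \emph{limit solutions} of Aronna and Rampazzo \cite{AR}, where $v$ is kept fixed, and to the \emph{extended limit solutions} of Motta and Sartori \cite{MS}, where $v_k\to v$ in $L^1$. If the convergence holds at every time and the $u_k$ have equibounded variation, we speak of BVS and of E-BVS limit solutions, respectively.

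If $g_1,\dots,g_m$ do not depend on $v$, then graph completion, BVS and E-BVS solutions are the same, by \cite[Thm.~4.2]{AR} and \cite[Thm.~4.3]{MS}; see \cite{MS2,MS} for locally bounded variation. The $v$-dependent case was posed as a problem in \cite{AR}. It is treated in \cite[Thm.~5.2]{MS}, where graph completion solutions are shown to be the E-BVS limit solutions that have an approximating sequence with an additional property:
\begin{equation}\label{extra}
v_k\circ\sigma_k^{-1}\ \text{ converges in $L^1$,}\qquad\text{where }\sigma_k(t):=t+\Var_{[0,t]}(u_k).
\end{equation}
(In \cite[Def.~5.1]{MS}, property \eqref{extra} is imposed on the components of $v$ that enter $g_1,\dots,g_m$ and is made part of the definition. Here the name E-BVS never includes it.) Property \eqref{extra} does not follow from the other requirements, even for a subsequence, and it may fail when $v_k=v$ for all $k$. Hence that theorem does not determine the BVS or the E-BVS limit solutions of \eqref{E}.

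We determine both classes under hypothesis (H) below, which is that of \cite{MS} with a weaker requirement on $U$. Theorem \ref{T1} represents them by \emph{relaxed} graph completions. For a fixed $v$, the values of the ordinary control available before and after the clock reading at time $t$ are the left and right essential cluster values of $v$ at $t$. The same theorem gives a test in the original time variable, namely the finiteness of a functional $\mathcal C_W$. This functional is the least asymptotic variation of the approximating inputs when $U$ is convex, and is within a factor $3$ of it in general.

Theorem \ref{T2} replaces \eqref{extra} by a necessary and sufficient condition on the limit alone. An E-BVS limit solution is a graph completion solution if and only if the non-atomic part of its derivative satisfies \eqref{E}, for some Borel representative of $v$. The main step is Lemma \ref{exact}: every jump of the relaxed system can be performed \emph{exactly} by the unrelaxed one, with a length that is larger by at most a factor depending on $n$. As consequences, if $U$ is not a point, we obtain the following criteria on $v$, in which the statements about solutions are required to hold for all systems and data (Corollary \ref{C2}).
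\begin{itemize}
\item BVS limit solutions are graph completion solutions if and only if $v$ has at most countably many essential discontinuities.
\item BVS limit solutions with $(x,u)$ absolutely continuous are Carath\'eodory solutions if and only if $v$ has a Riemann integrable representative.
\item BVS and E-BVS limit solutions coincide if and only if the essential range of $v$ on every interval is $V$.
\end{itemize}
Corollary \ref{C1} identifies the systems for which \eqref{extra} can simply be omitted.

Without a bound on the variation we do not obtain a representation formula, and \cite[Example~1]{MS} shows that extended limit solutions need not be limit solutions. Theorem \ref{T3} shows that this is exceptional. For a given system and initial point, and for $v$ in a residual set, every extended limit solution agrees with a limit solution outside a null and meagre set of times.

Several of our tools come from earlier work. The use of convexified space-time systems to describe closures of sets of trajectories goes back to Warga \cite{Wa} and is developed in \cite{Mi,MiRu}; for a description by parametrized measures see \cite{HKW}. The compactness argument in Theorem \ref{T1} is of this kind. What has to be added is the treatment of a prescribed, possibly fixed, measurable $v$, of the constraint $u\in U$, and of convergence at every time. For impulsive fields that depend on an ordinary control but not on the state, density results and examples of discontinuous dependence on that control are in \cite{FM}, which builds on \cite{VP}. Essential regularizations of measurable data are familiar from the relaxation of convex functionals on measures \cite{BV}. For smooth fields and unconstrained $u$, Lemma \ref{exact} without the length bound follows from the orbit theorem \cite{Su}; see \cite{Bo} for a related result on rough paths. Our proof for Lipschitz fields combines a maximal rank argument in the manner of \cite{Kr} with the homotopy formula of \cite[4.1.9]{Fe}. Theorem \ref{T3} uses the category argument behind Fort's theorem on semicontinuous maps \cite{Fo}.

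After the notation and the hypotheses, Section \ref{Sex} gives three examples and Section \ref{Sdef} the definitions. Section \ref{Smain} contains the characterization, and Section \ref{Sgc} the comparison with graph completion solutions. Section \ref{Sunb} deals with unbounded variation.

\subsection{Notation}
We write $L^1(T):=L^1([0,T],V)$ and always use Borel representatives. The symbol $\mathcal L^1$ refers to everywhere defined integrable maps. Put $z=(x,u)$, $\bar z_0=(\bar x_0,\bar u_0)$ and, for $w\in V$, $a\in\R^m$,
\[
G(z,w)a:=\sum_{i=1}^m a_ig_i(z,w),\quad F(z,w)a:=(G(z,w)a,\,a),\quad f(z,w):=(g_0(z,w),0).
\]
Then \eqref{E} reads $\dot z=f(z,v)+F(z,v)\dot u$. A control $(u,v)$ is \emph{regular} if $u:[0,T]\to U$ is absolutely continuous, $u(0)=\bar u_0$ and $v\in L^1(T)$. Its trajectory is denoted by $z[u,v]$.

For a map $y$ of bounded variation on $[0,T]$ we set $y(0-):=y(0)$ and $y(T+):=y(T)$. The measure $Dy$ is defined by $Dy([0,t])=y(t+)-y(0)$, and $\tilde Dy$ is its non-atomic part. Push-forwards of measures are marked by $\#$. The Lebesgue measure of a set $E$ is $|E|$. A \emph{path} is a Lipschitz curve.

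\subsection{Assumptions}
Let $d_U(u_1,u_2)$ be the infimum of the lengths of the paths in $U$ from $u_1$ to $u_2$. The following hypothesis is always in force.
\begin{itemize}
\item[\bf(H)]
\begin{itemize}
\item[(i)] $U\subset\R^m$ and $V\subset\R^l$ are compact, and $d_U$ is finite and continuous on $U\times U$.
\item[(ii)] The maps $g_0,\dots,g_m:\R^n\times U\times V\to\R^n$ are continuous, and locally Lipschitz in $z$ uniformly in $w\in V$.
\item[(iii)] For some $M$, one has $|g_i(z,w)|\le M(1+|z|)$ for all $i,z,w$.
\end{itemize}
\end{itemize}
The Whitney property assumed in \cite{MS} amounts to $d_U(u_1,u_2)\le C|u_1-u_2|$, and implies the condition on $d_U$.

\section{Examples}\label{Sex}
The first two examples show that limits violating \eqref{extra} occur for the simplest system. The third shows that Theorem \ref{T3} needs an exceptional set of times.

\begin{example}\label{Ex1}
Take $\dot x=v\dot u$, $U=V=[0,1]$, $T=1$ and $\bar z_0=0$. For $k\ge2$, divide $[0,1]$ into $k$ equal intervals $I_j$. In each of them let $u_k$ rise from $0$ to $1/k$ in time $k^{-2}$, with $v_k=1$, and then return to $0$, with $v_k=0$. Then $\Var(u_k)=2$, $v_k\to0$ in $L^1$, and $(x_k,u_k)(t)\to(t,0)$ uniformly. So $x(t)=t$ is an E-BVS limit solution for $(u,v)=(0,0)$. It is not a graph completion solution, since for constant $u$ these satisfy $\tilde Dx=0$ (see Theorem \ref{T2}).
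\end{example}

\begin{example}\label{Ex2}
In the same system fix $v=\chi_C$, where $C\subset[0,1]$ is compact, nowhere dense and of positive measure. Let $\dot u_k=1$ on $C$. On $I_j\setminus C$ let $\dot u_k$ be the constant whose integral is $-|C\cap I_{j-1}|$, with $I_0:=\emptyset$. Then $0\le u_k\le2/k$, $\Var(u_k)\le2$ and $x_k(t)=|C\cap[0,t]|$ for every $k$. This Lipschitz function is a BVS limit solution for $u\equiv0$. It is neither the Carath\'eodory solution nor a graph completion solution.
\end{example}

\begin{example}\label{Ex3}
Let $U$ be the unit disc, $V=[1,2]$, $T=2$, $\bar z_0=0$ and
\[
\dot x_1=v,\qquad \dot x_2=(x_1-1)^+\,(u_1\dot u_2-u_2\dot u_1).
\]
Define $\tau_v$ by $\int_0^{\tau_v}v\,dt=1$. Every limit solution has $x_2(\tau_v)=0$. Suppose that $v$ is not a.e.\ equal to $2$ on $[0,1/2]$, which is an open and dense condition. For $v_k:=v+(2-v)/k$ one has $x_1>1$ near $\tau_v$. In a very short interval ending at $\tau_v$, let $u_k=k^{-1}(\cos\theta-1,\sin\theta)$ with $\theta$ increasing from $0$, and stop when $x_2$, which is increasing, reaches $1$. In the limit we get an extended limit solution for $(0,v)$ with $x_2=\chi_{[\tau_v,2]}$. It is not a limit solution.
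\end{example}

\section{Definitions and preliminary results}\label{Sdef}
To treat fixed and varying ordinary controls together, we fix $v\in L^1(T)$ and a measurable multifunction $W$ on $[0,T]$, with nonempty closed values in $V$, such that $v(t)\in W(t)$ a.e.

\begin{definition}[{\sc Limit solutions}]\label{Dlim}
Let $z=(x,u)\in\mathcal L^1([0,T],\R^n\times U)$, with $z(0)=\bar z_0$. A sequence of regular controls $(u_k,v_k)$ is \emph{admissible} if $v_k(t)\in W(t)$ a.e., $v_k\to v$ in $L^1$, and the trajectories $z_k:=z[u_k,v_k]$ are equibounded.
\begin{enumerate}
\item $x$ is a \emph{$W$-limit solution} for $(u,v)$ if for each $\tau\in[0,T]$ some admissible sequence satisfies $|z_k(\tau)-z(\tau)|+\|z_k-z\|_{L^1}\to0$.
\item $x$ is a \emph{BVS $W$-limit solution} for $(u,v)$ if some admissible sequence with $\sup_k\Var(u_k)<\infty$ satisfies $z_k(t)\to z(t)$ for all $t\in[0,T]$. The infimum of $\liminf_k\Var(u_k)$ over these sequences is denoted by $\mathcal V_W(z,v)$.
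\end{enumerate}
For $W(t)=\{v(t)\}$ these are the \emph{limit solutions} and \emph{BVS limit solutions}. For $W\equiv V$ they are the \emph{extended} and \emph{E-BVS limit solutions}.
\end{definition}

The two special cases are \cite[Def.~1.1]{AR} and \cite[Def.~4.1]{MS}, applied to \eqref{E} without change.

\begin{definition}[{\sc Cluster values and directions}]
A point $w\in V$ belongs to $W^+(t)$ if, for every $\delta>0$, the set
\[
\{r\in[0,T]\,\cap\,]t,t+\delta[\ :\ \dist(w,W(r))<\delta\}
\]
has positive measure. The set $W^-(t)$ is defined in the same way with $]t-\delta,t[$, and $W^*(t):=W^-(t)\cup W^+(t)$.

For $u\in U$, a unit vector $a\in\R^m$ belongs to $P(u)$ if, for every $\varepsilon>0$, there is a path in $U$ from some $u_1$ to some $u_2$, of length $\ell\in\,]0,\varepsilon[$, such that $|u_1-u|<\varepsilon$ and $|(u_2-u_1)/\ell-a|<\varepsilon$.
\end{definition}

The multifunction $P$ has closed graph, and $P(u)=-P(u)$. If $U$ is convex, $P(u)$ is the set of unit vectors parallel to the affine hull of $U$. For an absolutely continuous curve $\gamma$ in $U$, looking at Lebesgue points of $\gamma'$ gives
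\begin{equation}\label{tang}
\gamma'(s)/|\gamma'(s)|\in P(\gamma(s))\quad\text{for a.e.\ $s$ with }\gamma'(s)\ne0.
\end{equation}

\begin{lemma}\label{clus}
\begin{itemize}
\item[(a)] The sets $W^\pm(t)$ are compact, and nonempty except for $W^-(0)$ and $W^+(T)$. If $w_k\in W^*(t_k)$, $(t_k,w_k)\to(t,w)$ and $t_k>t$ $[$resp.\ $t_k<t]$, then $w\in W^+(t)$ $[$resp.\ $W^-(t)]$. In particular $W^*$ has closed graph.
\item[(b)] $W(t)\subset W^*(t)$ for a.e.\ $t$.
\item[(c)] $W^-(t)=W^+(t)$ outside a countable set.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the definition and the compactness of $V$. For $O$ in a countable base of $V$, let $J_O$ be the largest relatively open subset of $[0,T]$ in which $W(r)\cap O=\emptyset$ a.e. Then $w\notin W^*(t)$ if and only if $(t,w)\in J_O\times O$ for some $O$. This gives (b). If $0<t<T$ and $w$ lies in exactly one of $W^\pm(t)$, then $t$ is an endpoint of a component of some $J_O$. This classical argument gives (c).
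\end{proof}

For a compact set $A\subset V$ and $z=(x,u)$, define
\begin{gather*}
K(z,A):=\operatorname{co}\big(\{0\}\cup\{F(z,w)a:\ w\in A,\ a\in P(u)\}\big),\\
\|p\|_{z,A}:=\inf\{c\ge0:\ p\in cK(z,A)\}\in[0,+\infty].
\end{gather*}
The set $K(z,A)$ is compact, so a finite infimum is attained. Since the graphs of $P$ and $W^*$ are closed, $\|p\|_{z,A}$ and $\|p\|_{z,W^*(t)}$ are lower semicontinuous in $(z,p)$ and in $(t,z,p)$. Let
\[
d_A(p,q):=\inf\int_0^1\|\zeta'(s)\|_{\zeta(s),A}\,ds,
\]
the infimum being over paths $\zeta$ in $\R^n\times U$ from $p$ to $q$. By (H), for some $M'$,
\begin{equation}\label{growth}
|p|\le M'(1+|z|)\,\|p\|_{z,A}.
\end{equation}

\begin{definition}
For $z:[0,T]\to\R^n\times U$ of bounded variation, set $\nu:=\tilde Dz-f(z,v)\,dt$ and
\begin{multline*}
\mathcal C_W(z,v):=\int_{[0,T]}\Big\|\frac{d\nu}{d|\nu|}(t)\Big\|_{z(t),W^*(t)}d|\nu|(t)\\
+\sum_{t\in[0,T]}\Big[d_{W^-(t)}\big(z(t-),z(t)\big)+d_{W^+(t)}\big(z(t),z(t+)\big)\Big].
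\end{multline*}
\end{definition}

A \emph{completion} of a map $y:[0,T]\to E$ is a path $(\varphi_0,\zeta):[0,S]\to[0,T]\times E$, with $\varphi_0$ nondecreasing, together with a \emph{clock} $\sigma:[0,T]\to[0,S]$ such that
\[
\sigma(0)=0,\qquad\sigma(T)=S,\qquad(\varphi_0,\zeta)(\sigma(t))=(t,y(t))\quad\text{for all }t.
\]
The clock is strictly increasing, $y$ has bounded variation, and $\varphi_0^{-1}(t)=[\sigma(t-),\sigma(t+)]$. Let $\Lambda$ be the union of the countably many nondegenerate intervals of this form. On its complement $\Lambda^c$ we have $\sigma\circ\varphi_0=\mathrm{id}$. With $t=\varphi_0(s)$, put
\[
W_\sigma(s):=W^-(t)\ \text{ if }s<\sigma(t),\qquad W_\sigma(s):=W^+(t)\ \text{ if }s\ge\sigma(t).
\]

\begin{definition}[{\sc Graph completion solutions}]\label{Dgc}
Let $(\varphi_0,\varphi)$ be a completion of $u:[0,T]\to U$, with clock $\sigma$.
\begin{enumerate}
\item Let $\psi:[0,S]\to V$ be a Borel map such that $\psi\circ\sigma=v$ a.e., and $\psi(s)\in W_\sigma(s)$ for a.e.\ $s$ with $\varphi'(s)\ne0$. If
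\[
\xi'=g_0(\xi,\varphi,\psi)\varphi_0'+G(\xi,\varphi,\psi)\varphi',\qquad\xi(0)=\bar x_0,
\]
then $x:=\xi\circ\sigma$ is a \emph{$W$-graph completion solution} for $(u,v)$.
\item Let $(\mu_s)$ be a measurable family of nonnegative measures on $V\times\mathbb S^{m-1}$, with bounded masses $\|\mu_s\|$. Suppose that, for a.e.\ $s$,
\begin{equation}\label{mu}
\spt\mu_s\subset W_\sigma(s)\times P(\varphi(s)),\qquad\int a\,d\mu_s(w,a)=\varphi'(s).
\end{equation}
If
\begin{equation}\label{rel}
\xi'=g_0(\xi,\varphi,v\circ\varphi_0)\varphi_0'+\int G(\xi,\varphi,w)a\,d\mu_s(w,a),\qquad\xi(0)=\bar x_0,
\end{equation}
then $x:=\xi\circ\sigma$ is a \emph{relaxed $W$-graph completion solution} for $(u,v)$.
\end{enumerate}
\end{definition}

For $W\equiv V$ we omit the prefix. Then (1) is the notion used in \cite[Section~5]{MS}, up to a reparametrization and the choice of a representative of $v$. The system with two ordinary controls considered there is \eqref{E} with control set $V\times V$.

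Given a completion $(\varphi_0,\zeta)$ of $z=(x,u)$, we write $\zeta=(\xi,\varphi)$ and subtract the drift:
\begin{equation}\label{eta}
\eta(s):=\zeta(s)-\int_0^{\varphi_0(s)}f(z,v)\,dt,\qquad J:=\int_0^S\|\eta'(s)\|_{\zeta(s),W_\sigma(s)}\,ds .
\end{equation}
Since $\varphi_0'=0$ a.e.\ on $\Lambda$ and $z\circ\varphi_0=\zeta$ on $\Lambda^c$, we have $\eta'=\zeta'-f(\zeta,v\circ\varphi_0)\varphi_0'$ a.e.

\begin{lemma}\label{compl}
\begin{itemize}
\item[(a)] For every completion of $z$,
\begin{equation}\label{push}
\nu=(\varphi_0)_\#(\eta'\chi_{\Lambda^c}\,ds),\qquad\tilde Du=(\varphi_0)_\#(\varphi'\chi_{\Lambda^c}\,ds),
\end{equation}
and
\begin{equation}\label{split}
J=\int\Big\|\frac{d\nu}{d|\nu|}\Big\|_{z,W^*}d|\nu|
+\sum_t\Big[\int_{\sigma(t-)}^{\sigma(t)}\|\zeta'\|_{\zeta,W^-(t)}ds+\int_{\sigma(t)}^{\sigma(t+)}\|\zeta'\|_{\zeta,W^+(t)}ds\Big].
\end{equation}
\item[(b)] Let $z$ have bounded variation. Let paths in $\R^n\times U$ be given from $z(t-)$ to $z(t)$ and from $z(t)$ to $z(t+)$, whenever these points differ, with finite total length. Then $z$ has a completion in which $\zeta$ runs through these paths on $[\sigma(t-),\sigma(t)]$ and $[\sigma(t),\sigma(t+)]$, all other such intervals being degenerate.
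\end{itemize}
\end{lemma}

\begin{proof}
(a) From $Dz([0,t])=\zeta(\sigma(t+))-\zeta(0)$ we get $Dz=(\varphi_0)_\#(\zeta'ds)$. The set $\Lambda$ contributes a purely atomic measure. On $\Lambda^c$ the map $\varphi_0$ is injective, so $\Lambda^c$ contributes a non-atomic one. Subtracting the drift gives \eqref{push}. By injectivity, $|\nu|=(\varphi_0)_\#(|\eta'|\chi_{\Lambda^c}ds)$ and $d\nu/d|\nu|=(\eta'/|\eta'|)\circ\sigma$. Now \eqref{split} follows from homogeneity and Lemma \ref{clus}(c).

(b) Let $\sigma(t)$ be the sum of $t$, of $|\tilde Dz|([0,t])$, and of the lengths of the paths that precede the value $z(t)$. Define $(\varphi_0,\zeta)(\sigma(t)):=(t,z(t))$, and fill the gaps in the range of $\sigma$ by the given paths, parametrized by arc-length, with $\varphi_0$ constant. Both $\varphi_0$ and $\zeta$ are $1$-Lipschitz.
\end{proof}

\section{Characterization of BVS limit solutions}\label{Smain}

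\begin{theorem}\label{T1}
Assume {\rm(H)}, and let $z=(x,u):[0,T]\to\R^n\times U$ satisfy $z(0)=\bar z_0$. The following are equivalent:
\begin{itemize}
\item[(a)] $x$ is a BVS $W$-limit solution for $(u,v)$;
\item[(b)] $x$ is a relaxed $W$-graph completion solution for $(u,v)$;
\item[(c)] $z$ has bounded variation and $\mathcal C_W(z,v)<\infty$.
\end{itemize}
In this case $\mathcal C_W(z,v)\le\mathcal V_W(z,v)\le3\,\mathcal C_W(z,v)$. If $U$ is convex, then $\mathcal V_W(z,v)=\mathcal C_W(z,v)$.
\end{theorem}

We first build the approximations. A \emph{move} is a path $\gamma:[0,1]\to U$ with a \emph{label} $w\in V$. A \emph{word} $\Omega$ is a finite sequence of moves, each starting where the previous one ends. Its total length is $|\Omega|$, and its \emph{effect} at $z$ is
\[
e_z(\Omega):=\sum_{(\gamma,w)\text{ in }\Omega}F(z,w)\big(\gamma(1)-\gamma(0)\big).
\]
A \emph{hair} at $u$ is a word that follows a path $\beta$ from $u$, makes finitely many round trips along a path $\gamma$, and returns along $\beta$. Its \emph{size} is the length of $\beta$ plus the length of $\gamma$.

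\begin{lemma}\label{blocks}
Let $\zeta=(\xi,\varphi):[0,S]\to\R^n\times U$ and $\eta:[0,S]\to\R^{n+m}$ be Lipschitz, with the same last $m$ components. For $0<s<S$ let $A(s)\subset V$ be nonempty and compact, and suppose that $c(s):=\|\eta'(s)\|_{\zeta(s),A(s)}$ is integrable. Divide $[0,S]$ into $k$ equal intervals $I_j$. There are points $s_j$ interior to $I_j$, and a word $\Omega_k$ starting at $\varphi(0)$, made of consecutive blocks $B_1,\dots,B_k$ with the labels of $B_j$ in $A(s_j)$, such that, as $k\to\infty$,
\begin{equation}\label{B}
\sum_j\Big|e_{\zeta(s_j)}(B_j)-\int_{I_j}\eta'\Big|\to0,\qquad\max_j|B_j|\to0,\qquad\limsup_k|\Omega_k|\le3\int_0^Sc.
\end{equation}
The path of $\Omega_k$ can be taken to be $\varphi$ with finitely many hairs of size at most $1/k$ inserted. If $U$ is convex, another choice of $\Omega_k$ gives \eqref{B} with $1$ in place of $3$.
\end{lemma}

\begin{proof}
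Let $h:=S/k$ and $b:=(\eta',c)$. By continuity of translations in $L^1$,
\[
\sum_j\frac1h\int_{I_j}\int_{I_j}|b(s)-b(r)|\,ds\,dr\to0 .
\]
So we can choose points $s_j$ at which $b$ is defined and finite, with
\[
\varepsilon_k:=\sum_j\int_{I_j}|b(s)-b(s_j)|\,ds\to0.
\]
In particular $\sum_jhc(s_j)\to\int c$ and $\max_jhc(s_j)\to0$. Fix $j$ and abbreviate $F(w):=F(\zeta(s_j),w)$. There is a finite representation
\[
h\eta'(s_j)=\sum_{i\ge1}\lambda_iF(w_i)a_i,\qquad\lambda_i\ge0,\quad\sum_i\lambda_i\le hc(s_j),
\]
with $w_i\in A(s_j)$ and $a_i\in P(\varphi(s_j))$. Its last components give $h\varphi'(s_j)=\sum_i\lambda_ia_i$. Fix also $w_0\in A(s_j)$.

\smallskip
\noindent{\sc Case 1: general $U$.} For each $i$ choose a path $\gamma$ of small length $\ell$, close to $\varphi(s_j)$, whose increment divided by $\ell$ is close to $a_i$. By continuity of $d_U$, a short path $\beta$ joins $\varphi(s_j)$ to its initial point. Form the hair with $\lfloor\lambda_i/\ell\rfloor$ round trips, with label $w_i$ on the forward runs of $\gamma$ and $w_0$ elsewhere. Up to errors that we can make as small as we wish, its effect is $\lambda_i(F(w_i)-F(w_0))a_i$ and its length is $2\lambda_i$.

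Let $B_j$ be $\varphi|_{I_j}$, with label $w_0$ and with these hairs inserted at $s_j$. We can arrange that its effect is within $k^{-2}$ of
\[
h\eta'(s_j)+F(w_0)\int_{I_j}\big(\varphi'(s)-\varphi'(s_j)\big)\,ds,
\]
and that $|B_j|\le\int_{I_j}|\varphi'|+2hc(s_j)+k^{-2}$. Since $|\varphi'|\le c$, \eqref{B} follows.

\smallskip
\noindent{\sc Case 2: convex $U$.} Let $U$ contain the ball of centre $u_*$ and radius $\rho>0$ in its affine hull. Put $\theta:=\max_jhc(s_j)/\rho$, which tends to $0$, and $\varphi^\theta:=(1-\theta)\varphi+\theta u_*$. For large $k$, the relative ball of radius $\theta\rho$ about each $\varphi^\theta(s)$ lies in $U$. Let $B_j$ start at $\varphi^\theta(\min I_j)$, follow the segments $\lambda_ia_i$ with labels $w_i$, and end with the segment to $\varphi^\theta(\max I_j)$ with label $w_0$. Begin $B_1$ with the segment from $\varphi(0)$ to $\varphi^\theta(0)$, also with label $w_0$. All segments lie in $U$. The initial and the closing segments have total length at most $\theta(\operatorname{diam}U+\Var\varphi)+\varepsilon_k$, which tends to $0$. This proves the last assertion.
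\end{proof}

\begin{proposition}\label{approx}
Suppose that $z(0)=\bar z_0$ and that $z$ has a completion $(\varphi_0,\zeta)$ with $J<\infty$. Then there is an admissible sequence such that $z_k(t)\to z(t)$ for every $t$, and
\[
\limsup_k\Var(u_k)\le3J,\qquad\limsup_k\|z_k\|_\infty\le\|\zeta\|_\infty .
\]
If $U$ is convex, $3J$ can be replaced by $J$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{blocks} with $A=W_\sigma$ and with $\eta$ as in \eqref{eta}.

\smallskip
\noindent{\sc Step 1: placing the moves in time.} Put $t_j:=\varphi_0(s_j)$. Call $B_j$ a \emph{left} block if $s_j<\sigma(t_j)$, and a \emph{right} block otherwise. Its labels lie in $W^-(t_j)$ or $W^+(t_j)$, respectively. Among the blocks with the same $t_j$, the left ones come first. Let $\delta\in\,]0,k^{-2}]$ be less than half the distance between any two distinct $t_j$.

To each move $(\gamma,w)$ of $B_j$ we assign a compact interval $\Delta\subset[0,T]$, contained in $]t_j-\delta,t_j[$ for a left block and in $]t_j,t_j+\delta[$ for a right block, such that
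\[
E:=\{r\in\Delta:\ \dist(w,W(r))<\delta\}
\]
has positive measure. By the definition of $W^\pm(t_j)$, such intervals exist arbitrarily close to $t_j$. On each side of $t_j$ we choose them one at a time, moving towards $t_j$. In this way they are pairwise disjoint and ordered like the moves of $\Omega_k$.

On $\Delta$ define $u_k(t):=\gamma(|E\cap[0,t]|/|E|)$, and extend $u_k$ continuously by constants. Then $u_k$ is Lipschitz, $\Var(u_k)=|\Omega_k|$, and $\dot u_k=0$ a.e.\ outside the sets $E$. On $E$ let $v_k$ be a measurable selection of $W$ with $|v_k-w|\le\delta$. Elsewhere let $v_k:=v$. The sets $E$ have total measure at most $2/k$, so $v_k\to v$ in $L^1$. By (H) and the bound on the variation, the $z_k$ are equibounded. Thus $(u_k,v_k)$ is admissible.

\smallskip
\noindent{\sc Step 2: convergence of the clocks.} Let $\sigma_k(t):=s_j$, where $B_j$ is the last block begun before $t$, and $\sigma_k(t):=0$ if there is none. We claim that $\sigma_k(t)\to\sigma(t)$ for every $t$.

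Let $0\le s<s'<\sigma(t)$. For large $k$, both $]s,s'[$ and $]s',\sigma(t)[$ contain points $s_j$. If $\varphi_0(s')<t$, a block with $s_j\in\,]s,s'[$ ends before $\varphi_0(s')+\delta$, which is less than $t$ for large $k$. If $\varphi_0(s')=t$, a block with $s_j\in\,]s',\sigma(t)[$ is a left block with $t_j=t$, so it ends before $t$. In both cases $\sigma_k(t)>s$. Symmetrically, if $\sigma(t)<s\le S$, then for large $k$ some block with $s_j<s$ begins after $t$, so that $\sigma_k(t)<s$. The claim follows.

Hence $y_k:=\zeta\circ\sigma_k\to z$ at every point. Also, the monotone functions $\varphi_0\circ\sigma_k$ converge to the identity pointwise, and therefore uniformly.

\smallskip
\noindent{\sc Step 3: convergence of the trajectories.} By dominated convergence,
\[
\sup_t\Big|\int_0^tf(y_k,v_k)\,dr-\int_0^{\varphi_0(\sigma_k(t))}f(z,v)\,dr\Big|\to0 .
\]
While $B_j$ is being run, $y_k=\zeta(s_j)$ and $v_k$ is within $\delta$ of the current label wherever $\dot u_k\ne0$, up to a null set. Let $\omega$ be a modulus of continuity of $F$ on $\zeta([0,S])\times V$. Then, for a constant $C$,
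\begin{multline*}
\sup_t\Big|\bar z_0+\int_0^tF(y_k,v_k)\dot u_k\,dr-\eta(\sigma_k(t))\Big|\\
\le\omega(\delta)|\Omega_k|+\sum_j\Big|e_{\zeta(s_j)}(B_j)-\int_{I_j}\eta'\Big|+C\Big(\max_j|B_j|+\frac1k\Big),
\end{multline*}
which tends to $0$. By \eqref{eta}, $y_k$ therefore solves the integral equation of $z_k$ up to a uniform error $\rho_k\to0$. With a local Lipschitz constant $C'$ we get
\[
|z_k(t)-y_k(t)|\le\rho_k+C'\int_0^t|z_k-y_k|\,(1+|\dot u_k|)\,dr .
\]
Gronwall's inequality gives $\sup_t|z_k(t)-y_k(t)|\to0$, and all the assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(a)$\Rightarrow$(b). Take a sequence as in Definition \ref{Dlim}(2), and pass to a subsequence along which $\Var(u_k)$ tends to its lower limit. Put $S_k:=T+\Var(u_k)$, $S:=\lim_kS_k$, and
\begin{gather*}
\sigma_k(t):=\frac S{S_k}\big(t+\Var_{[0,t]}(u_k)\big),\qquad\varphi_{0k}:=\sigma_k^{-1},\\
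\zeta_k=(\xi_k,\varphi_k):=z_k\circ\varphi_{0k},\qquad\psi_k:=v_k\circ\varphi_{0k}.
\end{gather*}
Let $\mu^k$ be the image of $|\varphi_k'|\,ds$ under $s\mapsto(s,\psi_k(s),\varphi_k'(s)/|\varphi_k'(s)|)$. The paths $(\varphi_{0k},\zeta_k)$ are equi-Lipschitz. Along a further subsequence, $(\varphi_{0k},\zeta_k)\to(\varphi_0,\zeta)$ uniformly, $\sigma_k\to\sigma$ pointwise by Helly's theorem, and $\mu^k\to\mu$ weakly$^*$. Then $(\varphi_0,\zeta)$ is a completion of $z$ with clock $\sigma$.

Since $|\varphi_k'|\le S_k/S$, we can disintegrate $\mu=ds\otimes\mu_s$, with $\|\mu_s\|\le1$ and
\begin{equation}\label{mass}
\int_0^S\|\mu_s\|\,ds=\lim_k\Var(u_k).
\end{equation}
Pass to the limit in
\[
\zeta_k(s)=\bar z_0+\int_0^{\varphi_{0k}(s)}f(z_k,v_k)\,dt+\int_{\{r\le s\}}F(\zeta_k(r),w)a\,d\mu^k(r,w,a).
\]
As $\mu(\{r=s\})=0$, we obtain
\begin{equation}\label{etamu}
\eta'(s)=\int F(\zeta(s),w)a\,d\mu_s(w,a)\quad\text{a.e.}
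\end{equation}
This is \eqref{rel} together with the second condition in \eqref{mu}.

It remains to locate the support. The map $\sigma_k$ is absolutely continuous, so it sends null sets to null sets. By Lemma \ref{clus}(b), by \eqref{tang} and by closedness of the graphs, every $(s,w,a)\in\spt\mu^k$ satisfies $w\in W^*(\varphi_{0k}(s))$ and $a\in P(\varphi_k(s))$. A point $(s,w,a)\in\spt\mu$ is a limit of points $(s_k,w_k,a_k)\in\spt\mu^k$. Hence $a\in P(\varphi(s))$ and $w\in W^*(t)$, where $t=\varphi_0(s)$.

If $s>\sigma(t)$, then $s_k>\sigma_k(t)$ for large $k$. This means $\varphi_{0k}(s_k)>t$, and Lemma \ref{clus}(a) gives $w\in W^+(t)$. Likewise $w\in W^-(t)$ if $s<\sigma(t)$. If $s=\sigma(t)$, then $W^*(t)=W_\sigma(s)$ with countably many exceptions. This proves \eqref{mu}.

\smallskip
(b)$\Rightarrow$(c). The path $(\varphi_0,\xi,\varphi)$ is a completion of $z$ for which \eqref{etamu} holds. Hence $\|\eta'(s)\|_{\zeta(s),W_\sigma(s)}\le\|\mu_s\|$ a.e., and \eqref{split} gives $\mathcal C_W(z,v)\le\int\|\mu_s\|\,ds$. With \eqref{mass}, this also proves $\mathcal C_W\le\mathcal V_W$.

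\smallskip
(c)$\Rightarrow$(a). Given $\varepsilon>0$, bridge the jumps of $z$ by paths that realize the distances $d_{W^\pm(t)}$ with total error at most $\varepsilon$. By \eqref{growth} and Gronwall's inequality they stay in a bounded set. By \eqref{growth} again, their total Euclidean length is finite. Lemma \ref{compl} gives a completion with $J\le\mathcal C_W(z,v)+\varepsilon$. Proposition \ref{approx} yields (a) and, since $\varepsilon$ is arbitrary, the upper bounds on $\mathcal V_W$.
\end{proof}

\section{Comparison with graph completion solutions}\label{Sgc}

\begin{theorem}\label{T2}
Assume {\rm(H)} and $u(0)=\bar u_0$. A map $x$ is a $W$-graph completion solution for $(u,v)$ if and only if it is a BVS $W$-limit solution for $(u,v)$ and
\begin{equation}\label{diff}
\tilde Dx=g_0(x,u,v)\,dt+G(x,u,\tilde v)\,\tilde Du
\end{equation}
for some Borel map $\tilde v:[0,T]\to V$ with $\tilde v=v$ a.e.\ and $\tilde v(t)\in W^*(t)$ for $|\tilde Du|$-a.e.\ $t$.
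\end{theorem}

For $W\equiv V$ the last requirement is void. If moreover $\tilde Dz$ is absolutely continuous, \eqref{diff} just says that \eqref{E} holds almost everywhere, whatever the jumps are.

The proof rests on the next lemma. A word \emph{steers} $p$ to $q$ if solving $z'=F(z,w)\gamma'$ along its successive moves $(\gamma,w)$ leads from $p$ to $q$.

\begin{lemma}\label{exact}
Let $A\subset V$ be compact and $d_A(p,q)<\infty$. Then some word with labels in $A$ and of length at most $4^{n+3}d_A(p,q)$ steers $p$ to $q$.
\end{lemma}

\begin{proof}
Let $p=(x_p,u_p)$ and $q=(x_q,u_q)$. We may assume $p\ne q$. Then $A\neq\emptyset$, and $L:=4d_A(p,q)>0$ by \eqref{growth}. All words below have labels in $A$. We identify a word with the map $\R^n\to\R^n$ that sends the initial value of $x$ to the final one. The reversed word gives the inverse map. By (H), words of bounded length are equibounded and equi-Lipschitz on bounded sets. A \emph{loop} is a word that starts and ends at $u_p$.

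\smallskip
\noindent{\sc Step 1: a piece of maximal dimension.} Let $R_r$ be the set of the points $\Theta(x_p)$, where $\Theta$ is a loop of length at most $r$. Let $\kappa(r)\in\{0,\dots,n\}$ be the largest $d$ for which some Lipschitz map from a $d$-dimensional cube into $R_r$ has differential of rank $d$ on a set of positive measure. The function $\kappa$ is nondecreasing. Hence, for some $r=4^{i+1}L$ with $0\le i\le n$,
\[
d:=\kappa(r)=\kappa(4r).
\]
Take such a map $\Psi$ into $R_r$. After a translation, we may assume that $0$ is an interior point of its domain at which it has an injective differential $\mathsf D$. Put $x_1:=\Psi(0)$. On a small closed cube $Q$ centred at $0$,
\begin{equation}\label{lin}
|\Psi(\theta)-x_1-\mathsf D\theta|\le\tfrac12|\mathsf D\theta| .
\end{equation}
In particular $x_1\notin\Psi(\partial Q)$. If $d=0$, then $Q$ is a point and $\partial Q=\emptyset$.

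\smallskip
\noindent{\sc Step 2: invariance of this piece.} We prove the following claim.

\emph{Let $\Theta_s$, $0\le s\le1$, be loops of length at most $3r$, such that $\Theta_0=\mathrm{id}$ and $(s,x)\mapsto\Theta_s(x)$ is locally Lipschitz. If $\Theta_s^{-1}(x_1)\notin\Psi(\partial Q)$ for all $s$, then $\Theta_1^{-1}(x_1)\in\Psi(Q)$.}

The Lipschitz map $H(s,\theta):=\Theta_s(\Psi(\theta))$ takes values in $R_{4r}$, so its differential has rank at most $d$ a.e. If $d=0$, then $H$ is constant and the claim holds. Let $d\ge1$ and suppose that the claim fails. Then, for small $\rho$, the ball of centre $x_1$ and radius $4\rho$ misses the compact set
\[
H\big(([0,1]\times\partial Q)\cup(\{1\}\times Q)\big).
\]
Let $\pi(x)$ be the orthogonal projection of $x-x_1$ onto the range of $\mathsf D$. On that space take a smooth $d$-form $\alpha_0$ of integral $1$, supported in the ball of centre $0$ and radius $\rho$. Let $\vartheta$ be a smooth function, equal to $1$ for $|x-x_1|\le3\rho$ and supported in $|x-x_1|<4\rho$. Put $\alpha:=\vartheta\,\pi^*\alpha_0$.

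By \eqref{lin}, $|\Psi-x_1|\le3|\pi\circ\Psi|$ on $Q$, so $\Psi^*\alpha=(\pi\circ\Psi)^*\alpha_0$. By \eqref{lin} again, the linear homotopy from $\pi\circ\Psi$ to $\mathsf D$ does not vanish on $\partial Q$. So $\pi\circ\Psi$ has degree $\pm1$ near $0$, and $\int_Q\Psi^*\alpha=\pm1$ for small $\rho$. The form $\alpha$ vanishes on the image of every face of $[0,1]\times Q$ other than $\{0\}\times Q$. Stokes' formula, which extends to Lipschitz maps by mollification, gives
\[
\int_{[0,1]\times Q}H^*d\alpha=\pm1 .
\]
But $d\alpha$ is a $(d+1)$-form, so $H^*d\alpha=0$ a.e. This contradiction proves the claim.

\smallskip
\noindent{\sc Step 3: comparing two approximations.} Choose a path $\zeta=(\xi,\varphi)$ from $p$ to $q$ with $3\int\|\zeta'\|_{\zeta,A}<L$. Lemma \ref{blocks}, with $\eta=\zeta$ and $A(s)\equiv A$, gives words $\Omega_k$ that follow $\varphi$ with hairs of size at most $1/k$, and $|\Omega_k|\le L$ for large $k$. Run $B_j$ during $I_j$. By \eqref{B}, the step function equal to $\zeta(s_j)$ on $I_j$ solves the integral equation of $\Omega_k$ up to a uniform error $o(1)$. By Gronwall's inequality, the trajectory of $\Omega_k$ from $p$ stays within $o(1)$ of $\zeta(s_j)$ during $B_j$, uniformly in $j$. In particular $\Omega_k(x_p)\to x_q$.

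Given large $k$ and $k'$, insert the hairs of each of $\Omega_k,\Omega_{k'}$ into the other word, at the same points of $\varphi$ and with all their labels made equal. Along a hair with a single label the trajectory retraces itself. It returns to its starting point, and departs from it by at most a constant times the size of the hair. So the maps $\Omega_k$ and $\Omega_{k'}$ are unchanged. Ordering hairs with a common root in the same way, we obtain two words with a common path, of length at most $2L$.

Parametrize this path with constant speed on $[0,1]$, and let $\Omega_{k,s}$ and $\Omega_{k',s}$ be the initial parts of the two words up to $s$. At each $s$ both trajectories from $p$ are close to the same point of $\zeta$. Thus
\begin{equation}\label{close}
\sup_s|\Omega_{k,s}(x_p)-\Omega_{k',s}(x_p)|\to0\qquad\text{as }k,k'\to\infty .
\end{equation}

Write $x_1=\Xi(x_p)$, with $\Xi$ a loop of length at most $r$, and set
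\[
\Theta_s:=\Xi\circ\Omega_{k',s}^{-1}\circ\Omega_{k,s}\circ\Xi^{-1}.
\]
These are loops of length at most $2r+4L\le3r$, locally Lipschitz in $(s,x)$, and $\Theta_0=\mathrm{id}$. By \eqref{close}, the points $\Theta_s^{-1}(x_1)=\Xi\circ\Omega_{k,s}^{-1}\circ\Omega_{k',s}(x_p)$ are uniformly close to $x_1$. For all large $k,k'$ they therefore avoid $\Psi(\partial Q)$, and Step 2 gives
\[
\Xi\circ\Omega_k^{-1}\circ\Omega_{k'}(x_p)\in\Psi(Q).
\]
Fix $k$ and let $k'\to\infty$. Since $\Psi(Q)$ is compact, $\Xi\circ\Omega_k^{-1}(x_q)\in\Psi(Q)\subset R_r$. So $x_q=\Omega_k\circ\Xi^{-1}\circ\Theta(x_p)$ for a loop $\Theta$ of length at most $r$. This word ends at $u_q$, and its length is at most $2r+L\le4^{n+2}L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Equation \eqref{diff} is equivalent to $\nu=F(z,\tilde v)\tilde Du$.

Let $x$ be a $W$-graph completion solution. We have $\varphi_0'=0$ a.e.\ on $\Lambda$ and on the preimage under $\varphi_0$ of any null set. Hence $\psi=v\circ\varphi_0$ a.e.\ where $\varphi_0'\ne0$. By \eqref{tang}, the measures $\mu_s:=|\varphi'|\,\delta_{(\psi,\varphi'/|\varphi'|)}$ satisfy \eqref{mu} and \eqref{rel}. By Theorem \ref{T1}, $x$ is a BVS $W$-limit solution. Moreover $\eta'=F(\zeta,\psi)\varphi'$. By \eqref{push} and the injectivity of $\varphi_0$ on $\Lambda^c$, the map $\tilde v:=\psi\circ\sigma$ has the required properties.

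Conversely, let $x$ be a BVS $W$-limit solution satisfying \eqref{diff}. Then $\mathcal C_W(z,v)<\infty$. By Lemma \ref{exact} we can steer $z(t-)$ to $z(t)$ with labels in $W^-(t)$, and $z(t)$ to $z(t+)$ with labels in $W^+(t)$, by words of finite total length. By (H), their trajectories also have finite total length. Use them in Lemma \ref{compl}(b) to complete $z$. Let $\psi$ be the current label on $\Lambda$, and $\psi:=\tilde v\circ\varphi_0$ on $\Lambda^c$.

The identity $\eta'=F(\zeta,\psi)\varphi'$ holds a.e.\ on $\Lambda$ by construction. It holds a.e.\ on $\Lambda^c$ by \eqref{diff}, \eqref{push} and injectivity. Also, $\psi\circ\sigma=\tilde v$ outside a countable set. Finally $\psi\in W_\sigma$ a.e.\ where $\varphi'\ne0$, by the choice of the labels, the condition on $\tilde v$ and Lemma \ref{clus}(c). So $x=\xi\circ\sigma$ is a $W$-graph completion solution.
\end{proof}

We now determine when the various notions agree, first for a given system and then for a given $v$.

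\begin{corollary}\label{C1}
For a system satisfying {\rm(H)}, the following are equivalent:
\begin{itemize}
\item[(i)] $G(x,u,w)a$ is independent of $w\in V$, for all $(x,u)$ and all $a\in P(u)$;
\item[(ii)] for all $\bar z_0,u,v$, every E-BVS limit solution is a graph completion solution;
\item[(iii)] for all $\bar z_0,u,v$, every E-BVS limit solution is a BVS limit solution.
\end{itemize}
\end{corollary}

\begin{proof}
Assume (i). Then $K(z,A)$ is the same for all nonempty $A$, so $\mathcal C_W$ does not depend on $W$, and Theorem \ref{T1} gives (iii). Moreover, a vector $(b,a)\in\R^n\times\R^m$ with $\|(b,a)\|_{z,V}<\infty$ satisfies $b=G(z,w)a$ for every $w$. So $\mathcal C_V(z,v)<\infty$ implies \eqref{diff} with $\tilde v=v$, and Theorem \ref{T2} gives (ii).

If (i) fails, choose $\bar z_0$, $w$, $w'$ and $a\in P(\bar u_0)$ with $G(\bar z_0,w)a\ne G(\bar z_0,w')a$. Let $u\equiv\bar u_0$ and $v\equiv w$, and solve
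\[
\dot x=g_0(x,\bar u_0,w)+\big(G(x,\bar u_0,w)-G(x,\bar u_0,w')\big)a,\qquad x(0)=\bar x_0 .
\]
Then $\nu=\big(F(z,w)a+F(z,w')(-a)\big)dt$. Hence $\mathcal C_V(z,v)\le2T$, and $x$ is an E-BVS limit solution. But $\nu\ne0$ while $\tilde Du=0$. So \eqref{diff} fails and $\mathcal C_{\{v\}}(z,v)=\infty$, which contradicts both (ii) and (iii).
\end{proof}

When $W(t)=\{v(t)\}$ we write $V_v^*(t)$ for $W^*(t)$. The set of \emph{essential discontinuities} of $v$ is
\[
\Disc(v):=\{t:\ V_v^*(t)\text{ has more than one point}\}.
\]
Every selection of $V_v^*$ is continuous at the points outside $\Disc(v)$, and no representative of $v$ is continuous at a point of $\Disc(v)$. By Lemma \ref{clus}(b) and Lebesgue's criterion, $\Disc(v)$ is null if and only if $v$ has a Riemann integrable representative.

We call $v$ \emph{full} if $|I\cap v^{-1}(O)|>0$ for every nondegenerate interval $I\subset[0,T]$ and every nonempty relatively open $O\subset V$. For fixed $I$ and $O$ this is an open and dense condition in $L^1(T)$, and countably many pairs suffice. So the full controls form a residual set.

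\begin{corollary}\label{C2}
Let $U,V$ satisfy {\rm(H)(i)}, let $U$ have more than one point, and fix $v\in L^1(T)$. In each item, the statement about solutions is required for all fields satisfying {\rm(H)}, all $\bar z_0$ and all $u$.
\begin{itemize}
\item[(i)] Every BVS limit solution is a graph completion solution if and only if $\Disc(v)$ is at most countable. In that case the BVS limit solutions are exactly the $\{v\}$-graph completion solutions.
\item[(ii)] Every BVS limit solution with $(x,u)$ absolutely continuous is the Carath\'eodory solution if and only if $\Disc(v)$ is null.
\item[(iii)] Every E-BVS limit solution is a BVS limit solution if and only if $v$ is full.
\end{itemize}
\end{corollary}

\begin{proof}
{\sc Sufficiency.} In (i) and (ii), let $\tilde v$ be a Borel selection of $V_v^*$. Then $\tilde v=v$ a.e. If $\mathcal C_{\{v\}}(z,v)<\infty$, then $\nu=F(z,\tilde v)\tilde Du$ outside $\Disc(v)$. The set $\Disc(v)$ is $|\nu|$-null, hence $|\tilde Du|$-null: in (i) because $\nu$ is non-atomic, and in (ii) because $\nu$ is absolutely continuous. So \eqref{diff} holds. This gives (ii) directly, and (i) by Theorem \ref{T2}. If $v$ is full, the sets $W^\pm(t)$ are the same for $W=\{v\}$ and for $W\equiv V$, and Theorem \ref{T1} gives (iii).

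\smallskip
{\sc Necessity.} By \eqref{tang} there are $\bar u_0\in U$ and $a\in P(\bar u_0)$. For a continuous $h:V\to\R$ consider the scalar system $\dot x=h(v)\,a\cdot\dot u$, with $\bar x_0=0$ and $u\equiv\bar u_0$. If $w,w'\in A$ and $h(w)>h(w')$, then
\begin{equation}\label{scalar}
\|(1,0)\|_{(x,\bar u_0),A}\le\frac2{h(w)-h(w')} .
\end{equation}
The set $\Disc(v)$ is the countable union of the closed sets
\[
Z_{i,j}:=\{t:\ w_i-w_i'\ge1/j\ \text{ for some }w,w'\in V_v^*(t)\},\qquad1\le i\le l,\ j\ge1 .
\]
If $\Disc(v)$ is uncountable, some $Z_{i,j}$ carries a non-atomic probability measure $\lambda$. If $\Disc(v)$ is not null, $\lambda$ can be chosen absolutely continuous. Take $h(w):=w_i$. By \eqref{scalar} and Theorem \ref{T1}, $x(t):=\lambda([0,t])$ is a BVS limit solution. It violates \eqref{diff}, which settles (i) and (ii).

If $v$ is not full, then $v\notin O$ a.e.\ on some interval $I$, with $O$ nonempty and relatively open in $V$. Take $h(w):=\dist(w,V\setminus O)$. Every BVS limit solution is constant on $I$. By \eqref{scalar} and Theorem \ref{T1}, $x(t)=t$ is an E-BVS limit solution.
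\end{proof}

For $v$-independent fields $g_1,\dots,g_m$, the consistency property in (ii) is \cite[Thm.~2.2]{AR}.

\section{Inputs of unbounded variation}\label{Sunb}
We return to Definition \ref{Dlim}(1), where no bound is imposed on the variation of $u$ or of its approximations.

\begin{theorem}\label{T3}
Fix a system satisfying {\rm(H)}, an initial point $\bar z_0$ and a countable set $\mathcal T\subset[0,T]$. There are a residual set $\mathcal R\subset L^1(T)$ and, for each $v\in\mathcal R$, a meagre set $N_v\subset[0,T]\setminus\mathcal T$ with the following property. For every $u\in\mathcal L^1([0,T],U)$ and every extended limit solution $x$ for $(u,v)$, there is a limit solution $\hat x$ for $(u,v)$ such that $\{t:\hat x(t)\ne x(t)\}$ is a null subset of $N_v$.
\end{theorem}

By \cite[Example~1]{MS}, $\mathcal R$ cannot always be the whole space. By Example \ref{Ex3}, $N_v$ cannot always be empty. In both examples $g_1,\dots,g_m$ are independent of $v$.

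\begin{proof}
We may assume $0\in\mathcal T$. Let $\mathcal B$ be a countable base of $L^1([0,T],\R^{n+m})\times\R^{n+m}$. For $B\in\mathcal B$ and $R\in\mathbb N$, let $O_{B,R}$ be the set of the pairs $(\tau,v)\in[0,T]\times L^1(T)$ such that some regular trajectory $\hat z=z[\hat u,v]$ satisfies
\[
\|\hat z\|_\infty<R,\qquad(\hat z,\hat z(\tau))\in B .
\]
For fixed $\hat u$, the map $v\mapsto z[\hat u,v]$ is continuous from $L^1(T)$ to $C^0$, by Gronwall's inequality and dominated convergence. So $O_{B,R}$ and its sections $O_{B,R}^\tau\subset L^1(T)$ are open, and their boundaries are nowhere dense.

Let $\mathcal R$ consist of the full controls $v$ such that, for all $B$ and $R$,
\begin{itemize}
\item the set $\{\tau:(\tau,v)\in\partial O_{B,R}\}$ is nowhere dense;
\item $v\notin\partial(O_{B,R}^\tau)$ for every $\tau\in\mathcal T$.
\end{itemize}
By the Kuratowski--Ulam theorem \cite[Ch.~15]{Ox}, the sections of a nowhere dense subset of a product of separable metric spaces are nowhere dense, except for a meagre set of parameters. Hence $\mathcal R$ is residual. Let $N_v$ be the union of the sets in the first item, with $\mathcal T$ removed. For $v\in\mathcal R$ and $\tau\notin N_v$ we then have
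\begin{equation}\label{fort}
v\in\overline{O_{B,R}^\tau}\ \Longrightarrow\ v\in O_{B,R}^\tau .
\end{equation}

Let $x$ be an extended limit solution for $(u,v)$, with $v\in\mathcal R$, and let $\tau\notin N_v$. Choose $R$ larger than the bound on the trajectories of an approximating sequence at $\tau$. Then $v\in\overline{O_{B,R}^\tau}$ for every $B\in\mathcal B$ that contains $(z,z(\tau))$. By \eqref{fort}, there are equibounded regular trajectories, all with ordinary control $v$, that converge to $z$ in $L^1$ and at $\tau$.

Let $\hat z_k=z[\hat u_k,v]$ be such a sequence for $\tau=0$. Passing to a subsequence, we may assume $\hat z_k\to z$ a.e. The set $Z$ of the $\tau\in N_v$ at which $\hat z_k(\tau)\not\to z(\tau)$ is null. For every $\tau\notin Z$ we now have a sequence as required for a limit solution, and we set $\hat x(\tau):=x(\tau)$.

Let $\tau\in Z$, so that $\tau>0$. Join $\hat u_k(\tau)$ to $u(\tau)$ by a move of length at most $1+\max d_U$, with any label. It steers $\hat z_k(\tau)$ to a point $(p_k,u(\tau))$. Let $\tilde z_k$ be $\hat z_k$ with its value at $\tau$ replaced by this point. Complete $\tilde z_k$, as in Lemma \ref{compl}(b), by the trajectory of the move and, if $\tau<T$, by its reverse. These completions are bounded independently of $k$. They have $J<\infty$ by \eqref{tang} and \eqref{split}, because $v$ is full.

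By Proposition \ref{approx} with $W=\{v\}$, there are equibounded regular trajectories $z[\check u_k,v]$ that are within $1/k$ of $\tilde z_k$, both in $L^1$ and at $\tau$. Define $\hat x(\tau)$ as a cluster point of the bounded sequence $(p_k)$. Along a subsequence, $z[\check u_k,v]$ converges to $z$ in $L^1$ and to $(\hat x(\tau),u(\tau))$ at $\tau$. Since $\hat x=x$ outside the null set $Z$, the map $\hat x$ is a limit solution for $(u,v)$.
\end{proof}

\end{document}
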